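\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[Model reduction with unbounded parameter uncertainty]{Model reduction of multiscale diffusions with unbounded parameter uncertainty: sharp thresholds and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far worst-case model reduction of slow-fast diffusions extends when the unknown noise covariance $a$ is unbounded and is charged a running penalty $c(a)$ of at least linear growth. For controlled linear systems with stable fast dynamics and Lipschitz path functionals on a finite horizon, we give a necessary and sufficient condition on $c$ for the full value to converge to the reduced value. Suppose that some noise reaches the slow variables through the fast ones. Then the relative entropy penalty violates the condition, and for $c(a)=|a-a_0|^p$, $p>1$, the largest error over all $1$-Lipschitz functionals has exact order $\eps^{(p-1)/(2p-1)}$, where $\eps$ is the fast time scale. For the entropy penalty and Lipschitz functions of the terminal state we identify the true limit. It agrees with the reduced value for all data exactly when the step response of the system does not overshoot. Finally, we consider the worst-case mean of the first component of the multiplicative triad, started on a nondegenerate hyperbolic orbit with that component positive. Here the critical exponent is $3/2$: reduction is valid for $p>3/2$, while for $1\le p<3/2$ the reduced value is infinite and the full value has exact order $\eps^{-1/(2p-1)}$.
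\end{abstract}

\maketitle

\section{Introduction}

The noise acting on the unresolved variables of a multiscale model is rarely known well. A reduced model should therefore reproduce the worst case of a quantity of interest (QoI) over all plausible noise levels. Bouanani, Hartmann and Kebiri \cite{BHK} formulated this requirement in terms of Peng's G-expectation \cite{Peng}. They gave a convergence theorem for controlled linear slow-fast systems and tested the approach on a regulator and on a triad from climate modelling. Their unknown coefficient ranges over a compact set. In their conclusions they ask for an extension to unbounded parameters by a suitable regularisation, which they expect to have a Bayesian meaning.

We answer this question for regularisation by a running penalty. Compactness can be dropped, but there is an exact limit to how weak the penalty may be. The most natural statistical choice, relative entropy with respect to a reference model, lies just beyond that limit.

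\subsection*{A penalised worst-case framework for multiscale diffusions}

We let the noise covariance $a_t$ be an adapted process and subtract $\int c(a_t)\,dt$ from the QoI before taking the worst case. The new feature is that a large amount of noise can be spent within the relaxation time $\eps$ of the fast variables. The full system reacts to such a burst through its step response $K(t/\eps)$, whereas the reduced system retains only $K(\infty)$.

The first three results below concern controlled linear systems with stable fast dynamics, a fixed horizon, $1$-Lipschitz QoI, and penalties of at least linear growth.
\begin{enumerate}
\item Reduction is valid for all path-dependent QoI if and only if the nonlinear generator is finite along one ray, spanned by a Gramian $\Pi$ of the fast dynamics (Theorem \ref{thm:crit}). For scalar noise and $\Pi\neq0$ this means that $c$ is superlinear. When the condition fails, a single bounded QoI, independent of $\eps$, shows the failure.
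\item If $\Pi\ne0$, we find the exact order of the largest error over all QoI, for finite convex superlinear penalties with isotropic, doubling growth (Theorem \ref{thm:rate}). It is $\eps^{(p-1)/(2p-1)}$ for growth $|a|^p$ and $1/\log(1/\eps)$ for growth $|a|\log|a|$.
\item For the entropy penalty and functions of the terminal state, the full value converges to the reduced value of a modified QoI (Theorem \ref{thm:lift}). The modification has no effect for any data if and only if $K(\tau)K(\tau)^T\preceq K(\infty)K(\infty)^T$ for all $\tau$.
\end{enumerate}
The fourth result concerns the triad, with the QoI studied in \cite{BHK} and a class of coefficients and initial data that contains those used there. For penalties $\kappa|a-a_0|^p$, the reduced model gives a finite and asymptotically correct value if $p>3/2$, and an infinite value if $1\le p<3/2$. In the second case we find the exact rate at which the full value diverges (Theorem \ref{thm:triad}).

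\subsection*{Existing work}

The closest work is \cite{BHK}. We keep its dynamics, but use Lipschitz path functionals on a fixed horizon in place of a quadratic cost stopped at an exit time. None of its results is used in our proofs. Singular perturbations of fully nonlinear equations, including effective initial data, were studied by Alvarez and Bardi \cite{AB}. Hu and Wang \cite{HW} proved an averaging principle for equations driven by G-Brownian motion, hence with bounded volatility. Bardi and Kouhkouh \cite{BK} allow unbounded coefficients with a compact control set, and Ghilli and Marchi \cite{GM} obtain rates on unbounded state spaces. Unbounded controls with quadratic costs have been treated by Riccati equations \cite{GTYZ,GYZ}. In $H^\infty$ control the fast subsystem can determine the attainable attenuation level \cite{PB}, and our quadratic example in Section \ref{sec:linear} is in that spirit. We know of no earlier criterion or sharp rate for penalised volatility uncertainty.

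Several ingredients have precedents elsewhere. The entropy penalty comes from Gantert's specific relative entropy \cite{Gantert,BB}. Modified terminal conditions are familiar from superreplication under gamma constraints \cite{ST}. Moving averages of heavy-tailed variables lose functional convergence because a filter spreads out a single jump \cite{AT}, and a condition similar to the absence of overshoot appears there too \cite{BaK}. Jump limits of multiscale diffusions with heavy-tailed activity bursts are studied in \cite{Zhang}. The Lyapunov function for the triad uses the usual cross term for Langevin dynamics; see e.g.~\cite{MSH}.

\subsection*{Outline of the article}

Section \ref{sec:slowfast} introduces the model and its step response. The three theorems on linear systems are stated and proved in Section \ref{sec:conv}. Section \ref{sec:ex} treats two linear examples and the triad, and Section \ref{sec:sum} concludes. Appendix \ref{app:max} contains a maximal inequality, and Appendix \ref{app:exit} constructs the functional used in the counterexample.

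\section{Slow-fast system}\label{sec:slowfast}

Let $W$ be an $m$-dimensional Brownian motion on Wiener space with its augmented filtration. A \emph{scenario} is a bounded progressively measurable process $\sigma$ with values in $\R^{m\times m}$. The bound may depend on the scenario. We write
\[
a_t=\sigma_t\sigma_t^T,\qquad M_t=\int_0^t\sigma_s\,dW_s .
\]
A \emph{control} is a progressively measurable, square integrable, vector-valued process $\alpha$. As in \cite{BHK}, the slow and fast variables solve
\begin{equation}\label{full}
\begin{aligned}
dR^\eps&=(A_{11}R^\eps+\eps^{-1/2}A_{12}U^\eps+B_1\alpha)\,dt+C_1\,dM,\\
dU^\eps&=(\eps^{-1/2}A_{21}R^\eps+\eps^{-1}A_{22}U^\eps+\eps^{-1/2}B_2\alpha)\,dt+\eps^{-1/2}C_2\,dM
\end{aligned}
\end{equation}
on $[0,T]$, with initial value $(r,u)\in\R^{n_s}\times\R^{n_f}$ and $A_{22}$ Hurwitz. Put $F=A_{12}A_{22}^{-1}$. The reduced system is
\begin{equation}\label{red}
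d\bar R=(\bar A\bar R+\bar B\alpha)\,dt+\bar C\,dM,\qquad \bar R_0=r,
\end{equation}
where $\bar A=A_{11}-FA_{21}$, $\bar B=B_1-FB_2$ and $\bar C=C_1-FC_2$.

We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the supremum norm on $[0,T]$. The letters $C$ and $\gamma$ denote large and small positive constants. They may depend on the coefficients, the initial value, the penalty and an upper bound for $T$, but not on $\eps$, the control or the scenario. The symbol $\asymp$ means equality up to such constants, and $\eps$ is taken sufficiently small.

\subsection{Penalised worst-case values}

A \emph{penalty} is a Borel function $c$ from the positive semidefinite $m\times m$ matrices to $[0,\infty]$ such that, for some $a_0$ and some $\kappa_0>0$,
\begin{equation}\label{coercive}
c(a_0)=0,\qquad c(a)\ge\kappa_0\tr a-1/\kappa_0 .
\end{equation}
The total penalty and the nonlinear generator are
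\[
\cP(\sigma)=\E\int_0^Tc(a_t)\,dt,\qquad G(S)=\sup_{a\succeq0}\Big\{\tfrac12\tr(aS)-c(a)\Big\}.
\]
The growth condition in (\ref{coercive}) says that $G$ is finite near the origin. If $c$ vanishes on a compact set and is infinite elsewhere, we recover the G-expectation \cite{DHP}. The \emph{entropy penalty} is
\begin{equation}\label{entropy}
c(a)=\kappa\,(\tr a-m-\log\det a),\qquad\kappa>0,
\end{equation}
which is $2\kappa$ times the relative entropy of $\mathcal N(0,a)$ with respect to $\mathcal N(0,I)$.

In Sections \ref{sec:slowfast} and \ref{sec:conv}, a QoI is a $1$-Lipschitz function $\varphi$ on $C([0,T];\R^{n_s})$. A \emph{strategy} is a map $\sigma\mapsto\alpha[\sigma]$ that is non-anticipative in the sense of \cite{FS}: if two scenarios agree a.e.\ on $[0,t]\times\Omega$, then so do their images. We define
\[
J^\eps(\alpha,\sigma)=\E\Big[\varphi(R^\eps)+\frac12\int_0^T|\alpha_t|^2dt\Big]-\cP(\sigma),\qquad
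v^\eps(\varphi)=\inf_{\alpha[\cdot]}\sup_\sigma J^\eps(\alpha[\sigma],\sigma).
\]
The quantities $\bar J$ and $\bar v$ are defined in the same way from $\bar R$. The uncontrolled case is $B_1=0$, $B_2=0$. The reduction error is
\[
\Err(\eps)=\sup_\varphi|v^\eps(\varphi)-\bar v(\varphi)|,
\]
where the supremum runs over all QoI.

\subsection{The step response}

Define
\[
K(\tau)=\bar C+Fe^{\tau A_{22}}C_2,\qquad
\Pi=\int_0^\infty(K(\tau)-\bar C)^T(K(\tau)-\bar C)\,d\tau .
\]
Then $K(0)=C_1$, $K(\infty)=\bar C$ and $K'(\tau)=A_{12}e^{\tau A_{22}}C_2$. Thus $\Pi=0$ exactly when no noise is transmitted to the slow variables through the fast ones. The part of the noise that the reduced model misses is
\[
D^\eps_t=\int_0^t\big(K((t-s)/\eps)-\bar C\big)\,dM_s .
\]
To remove the reduced drift we use the bi-Lipschitz map
\[
(\Lambda w)_t=w_t-r-\int_0^t\bar Aw_s\,ds
\]
on path space.

\begin{lemma}\label{lem:basic}
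There are constants $N,N'$ such that the following holds for every QoI. The values $v^\eps$ and $\bar v$ are finite and do not change if only strategies with $|\alpha|\le N$ are allowed. For these strategies, the supremum may be restricted to scenarios with $\cP(\sigma)\le N'$. For $|\alpha|\le N$ and every scenario,
\begin{equation}\label{rep}
\begin{gathered}
\Lambda\bar R=\int_0^\cdot\bar B\alpha_s\,ds+\bar CM,\qquad
\Lambda R^\eps=\Lambda\bar R+D^\eps+\rho^\eps,\\
\|\rho^\eps\|\le C(\sqrt\eps+\eps\|M\|).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
With $Y=\sqrt\eps\,U^\eps$ we have $d(R^\eps-FY)=(\bar AR^\eps+\bar B\alpha)dt+\bar C\,dM$. Variation of constants for $Y$ gives the identities in (\ref{rep}), for any control, with
\[
\rho^\eps_t=\sqrt\eps\,F(e^{tA_{22}/\eps}-I)u+F\int_0^te^{(t-s)A_{22}/\eps}(A_{21}R^\eps_s+B_2\alpha_s)\,ds .
\]
The term containing $R^\eps$ is at most $C\eps\|R^\eps\|$, and $\|D^\eps\|\le C\|M\|$ by Lemma \ref{lem:max}. Gronwall's inequality therefore gives, for small $\eps$,
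\begin{equation}\label{apriori}
\|R^\eps\|+\|\bar R\|\le N\Big(|r|+|u|+\|M\|+\int_0^T|\alpha_t|\,dt\Big),
\end{equation}
with $N$ independent of $(r,u)$. The bound on $\rho^\eps$ follows.

By linearity and (\ref{apriori}), replacing $\alpha$ by $\alpha'$ changes either path by at most $N\int|\alpha-\alpha'|\,dt$. If $\alpha'$ is the projection of $\alpha$ onto the ball of radius $N$, then $\frac12|\alpha|^2-\frac12|\alpha'|^2\ge N|\alpha-\alpha'|$. Hence projecting does not increase $J^\eps$ or $\bar J$.

Finally, let $|\alpha|\le N$ and $\cP(\sigma)<\infty$. Doob's inequality and (\ref{coercive}) give
\[
|J^\eps(\alpha,\sigma)-\varphi(0)+\cP(\sigma)|\le C(1+\cP(\sigma))^{1/2},
\]
and likewise for $\bar J$. Comparison with $\sigma\equiv a_0^{1/2}$ proves the remaining claims.
\end{proof}

From now on all controls satisfy $|\alpha|\le N$. We call a scenario \emph{moderate} if $\cP(\sigma)\le N'$, in which case $\E\int_0^T|\sigma_t|^2dt\le C$. For one control and two moderate scenarios $\sigma,\sigma'$, (\ref{rep}) gives
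\begin{equation}\label{compare}
\E\|R^\eps[\sigma]-\bar R[\sigma']\|\le C\big(\sqrt\eps+\E\|D^\eps[\sigma]\|+\E\|M[\sigma]-M[\sigma']\|\big).
\end{equation}

\section{Convergence of the worst-case value}\label{sec:conv}

\subsection*{A necessary and sufficient condition}

\begin{theorem}\label{thm:crit}
For every system (\ref{full}) and every penalty satisfying (\ref{coercive}), the following are equivalent:
\begin{enumerate}
\item[(a)] $G(\lambda\Pi)<\infty$ for every $\lambda>0$;
\item[(b)] $\Err(\eps)\to0$ as $\eps\to0$;
\item[(c)] $v^\eps(\varphi)\to\bar v(\varphi)$ for every bounded QoI $\varphi$.
\end{enumerate}
If (a) fails, there is a bounded QoI with $\bar v(\varphi)\le0<\liminf_{\eps\to0}v^\eps(\varphi)$.
\end{theorem}

\begin{proof}
Assume (a) and write $b=\tr(\Pi a)$. For every $\delta>0$ there is $n_\delta$ such that $b>n_\delta$ implies $b\le\delta c(a)$. Inequality (\ref{max2}) with $q=2$ gives, for moderate scenarios and any $h>0$,
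\[
\E\|D^\eps\|\le2h+\frac Ch\Big(\frac{T\eps n_\delta^2}{h^2}+\delta N'\Big).
\]
Let $\eps$, then $\delta$, then $h$ tend to zero. By (\ref{compare}) with $\sigma'=\sigma$ and Lemma \ref{lem:basic}, we obtain (b). Clearly (b) implies (c). It remains to prove the last assertion.

\emph{Step 1: the QoI.} If (a) fails, there are $\lambda$ and matrices $a_j$, $j\ge1$, with $\frac\lambda2\tr(\Pi a_j)-c(a_j)\to\infty$. Then $n_j=\tr a_j\to\infty$ and, for large $j$,
\[
\kappa_0n_j-1/\kappa_0\le c(a_j)\le\tfrac\lambda2\tr(\Pi a_j)\le Cn_j .
\]
Along a subsequence, $a_j/n_j\to a_*$ with $\tr(\Pi a_*)>0$. Hence there is a unit vector $\xi$ for which the analytic function
\[
k(\tau)=a_*^{1/2}K(\tau)^T\xi\in\R^m
\]
is not constant. Let $\Phi$ be the averaged exit position of Lemma \ref{lem:exit}, and set
\[
\varphi(w)=\gamma_0\,\delta\,\Phi(\xi\cdot\Lambda w/\delta).
\]
Here $\delta>0$ will be chosen last, and $\gamma_0>0$ is such that $\varphi$ is $1$-Lipschitz for every $\delta$. For $\alpha=0$ the process $\xi\cdot\Lambda\bar R$ is a continuous martingale starting at zero. So $\E\varphi(\bar R)=0$ in every scenario, and $\bar v(\varphi)\le0$.

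\emph{Step 2: the scenario.} Choose $j=j(\eps)$ with $\eps n_j\to\infty$. A \emph{burst of size $s$} is an interval of length $\delta^2s/n_j=o(\eps)$ on which $\sigma=a_j^{1/2}$. Its penalty is at most $C\delta^2s$. During the burst the increment of $M$ is $\delta(a_j/n_j)^{1/2}\beta_x$, where $x\in[0,s]$ is rescaled time and $\beta$ is a standard Brownian motion.

We start with a burst of size $s$, pause for a time $\hat\tau\eps$, and make a second burst of size $s'$. Here $\hat\tau$ is a function of $\beta_s$ taking at most two values. The Brownian motion $\beta'$ of the second burst is independent of $\beta$. Outside the bursts we take $\sigma=a_0^{1/2}$. Let $t_1=O(\eps)$ be the end of the second burst. Define $z$ on $[0,t_1]$ by running through the following three pieces, one on each of the three intervals:
\begin{gather*}
k(0)\cdot\beta_x\quad(0\le x\le s),\qquad k(\tau)\cdot\beta_s\quad(0\le\tau\le\hat\tau),\\
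k(\hat\tau)\cdot\beta_s+k(0)\cdot\beta'_x\quad(0\le x\le s').
\end{gather*}
Up to parametrisation, the law of $z$ does not depend on $\eps$ or $\delta$.

Put $Z=\xi\cdot\Lambda R^\eps/\delta$. By (\ref{rep}), $\delta Z_t$ equals $\int_0^t\xi^TK((t-t')/\eps)\,dM_{t'}$ on $[0,t_1]$, up to an error of order $\sqrt\eps$ in mean supremum norm. By Lemma \ref{lem:max}, the noise during the pause also contributes $O(\sqrt\eps)$. Since $K'$ is bounded and a burst lasts $o(\eps)$, integration by parts allows us to freeze the kernel over each burst. Thus $\sup_{[0,t_1]}|Z-z|\to0$ in probability, uniformly over controls. Lemma \ref{lem:exit}(i) and (ii) give
\begin{equation}\label{Delta}
\liminf_{\eps\to0}\inf_\alpha\E\Phi(Z)\ge\Delta:=\E\Phi(z)-4\,\Pp(z\text{ stays in }[-3,4]).
\end{equation}

\emph{Step 3: making $\Delta$ positive.} Suppose first that $k(0)=0$, and take $\hat\tau=1$, $s'=0$. Write $\beta_s=\sqrt s\,\mathsf g$ with $\mathsf g$ standard normal. Almost surely $k(\cdot)\cdot\mathsf g$ is a nonzero analytic function, so it has a strict sign immediately to the right of zero. By symmetry each sign has probability $\frac12$. For large $s$ the path leaves $[-3,4]$ before it changes sign, and then $\Phi(z)=\frac12\pm2$. Hence $\Delta\to\frac12$ as $s\to\infty$.

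Suppose now that $k(0)\ne0$. Pick $\tau_*$ with $d=k(\tau_*)-k(0)\ne0$. Let $\hat\tau=\tau_*$ if $d\cdot\beta_s>0$, and $\hat\tau=0$ otherwise. As $s\to0$, the first two pieces of $z$ stay in $(-1,1)$ with probability $1-O(s)$. On that event, optional stopping gives $\E[\Phi(z)\mid\beta]=k(\hat\tau)\cdot\beta_s$. Therefore
\[
\E\Phi(z)=\E(d\cdot\beta_s)^++O(s)=|d|\sqrt{s/2\pi}+O(s),
\]
uniformly in $s'$. Fix $s$ so small that this is at least $\frac12|d|\sqrt{s/2\pi}$. The probability in (\ref{Delta}) tends to zero as $s'\to\infty$, so again $\Delta>0$ for a suitable choice.

In both cases $\liminf v^\eps(\varphi)\ge\gamma_0\delta\Delta-C\delta^2(s+s')$, which is positive for small $\delta$.
\end{proof}

\begin{remark}
Condition (a) holds whenever $c(a)/\tr a\to\infty$ as $\tr a\to\infty$. This includes all compact parameter sets. If $m=1$ and $\Pi\ne0$, superlinear growth is also necessary. In any dimension, the entropy penalty violates (a) as soon as $\Pi\ne0$, however large $\kappa$ is.
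\end{remark}

\subsection*{The exact rate}

Consider a penalty of growth $|a|^p$. A burst of intensity $x$ and duration $\eps$ moves the slow variable by $\sqrt{\eps x}$ and costs $\eps x^p$. The two balance at the level $\eps^{(p-1)/(2p-1)}$. Comparing both models in the same scenario, by (\ref{compare}) and (\ref{max1}), gives only the weaker bound $\eps^{(p-1)/(2p)}$. To close the gap we damp the scenario when passing from one model to the other, and use the penalty saved in this way to pay for the error.

\begin{theorem}\label{thm:rate}
Let $\Pi\ne0$. Suppose that the penalty $c$ is finite and convex, and that $c(a)\asymp(\tr a)\,g(\tr a)$ for large $\tr a$. Here $g\colon[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and unbounded, with $g(2x)\le Cg(x)$. Let $h_\eps>0$ be the solution of
\[
h\,g(h^2/\eps)=1 .
\]
Then $\Err(\eps)\asymp h_\eps$ as $\eps\to0$. In particular,
\[
\Err(\eps)\asymp
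\begin{cases}
\eps^{(p-1)/(2p-1)}&\text{if }c(a)=|a-a_0|^p,\ p>1,\\
1/\log(1/\eps)&\text{if }c(a)=\tr(a\log a-a+I).
\end{cases}
\]
\end{theorem}

\begin{proof}
Write $h=h_\eps$ and $\lambda=h^2/\eps$. Since $\sqrt\lambda\,g(\lambda)=\eps^{-1/2}$, we have $\lambda\to\infty$. Hence $h=1/g(\lambda)\to0$ and $\sqrt\eps=o(h)$.

\emph{Upper bound.} Write $x=\tr a$, and fix $x_1>0$ such that $c(a)-c(0)\ge\gamma xg(x)$ for $x\ge x_1$. For a moderate scenario $\sigma$ define
\[
\eta=\min\{1,hg(x)\}\,\mathbf 1_{\{x\ge x_1\}},\qquad\tilde\sigma=(1-\eta)\sigma,\qquad
\cG=\E\int_0^T\eta_t\,x_t\,g(x_t)\,dt .
\]
By convexity, $c(a)-c((1-\eta)^2a)\ge\eta\,(c(a)-c(0))$. So $\tilde\sigma$ is moderate, and
\begin{equation}\label{saving}
\cP(\sigma)-\cP(\tilde\sigma)\ge\gamma\,\cG .
\end{equation}
Let $\Gamma\ge1$. Doob's inequality and $\eta\le hg(x)$ give
\begin{equation}\label{loss1}
\E\|M[\sigma]-M[\tilde\sigma]\|\le\Gamma h+\frac4{\Gamma h}\,\E\int_0^T\eta_t^2x_t\,dt\le\Gamma h+\frac{4\cG}\Gamma .
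\end{equation}

By the doubling property there is $q>1$ with $(x/\lambda)^{q-1}\le C(g(x)/g(\lambda))^2$ for $x\le\lambda$. We claim that
\[
\frac xh\min\{1,x/\lambda\}^{q-1}\le C\big(h+\eta\,xg(x)\big)\qquad\text{for all }x\ge0 .
\]
For $x\ge\lambda$ this holds because $\eta=1$ and $g(x)\ge1/h$. For $x\le\lambda$ the left side is at most $Chxg(x)^2$. This equals $C\eta\,xg(x)$ if $x\ge x_1$, and is at most $Ch$ otherwise.

Now apply (\ref{max2}) with $\Gamma h$ in place of $h$. For both $\sigma$ and $\tilde\sigma$ the process $b$ in that inequality is at most $Cx$. Therefore
\begin{equation}\label{loss2}
\E\|D^\eps[\sigma]\|+\E\|D^\eps[\tilde\sigma]\|\le C\Gamma h+C\cG/\Gamma ,
\end{equation}
with $C$ independent of $\Gamma$. Insert (\ref{loss1}) and (\ref{loss2}) into (\ref{compare}), and fix $\Gamma$ so large that (\ref{saving}) absorbs all terms containing $\cG$. For every QoI and every control we get
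\[
J^\eps(\alpha,\sigma)\le\bar J(\alpha,\tilde\sigma)+Ch,\qquad\bar J(\alpha,\sigma)\le J^\eps(\alpha,\tilde\sigma)+Ch .
\]
If $\alpha[\cdot]$ is a strategy, then so is $\sigma\mapsto\alpha[\tilde\sigma]$. Hence $|v^\eps-\bar v|\le Ch$.

\emph{Lower bound.} Choose unit vectors $\xi,e$ such that $k(\tau)=\xi^TK(\tau)e$ is not constant. By analyticity there are $0<\tau_1<\tau_2$ with $k(\tau_1)\ne0$ and $k(\tau_2)\ne k(\tau_1)$. For a scalar Brownian motion $\beta$ and small $\tau_0\in(0,\tau_1)$, the Gaussian variables
\[
z_i=\int_0^{\tau_0}k(\tau_i-s)\,d\beta_s,\qquad i=1,2,
\]
satisfy $\E[z_1(z_2-z_1)]\ne0$. So for some $\mu\in\R$ the variable $z_1+\mu(z_2-z_1)$ has smaller variance than $z_1$, and thus a smaller absolute mean. Define
\[
\varphi(w)=\gamma_0\big(|Z_1|-|Z_1+\mu(Z_2-Z_1)|\big),\qquad Z_i=\xi\cdot(\Lambda w)_{\eps\tau_i},
\]
where $\gamma_0>0$ is independent of $\eps$ and makes $\varphi$ a QoI. For $\alpha=0$ the process $\Lambda\bar R$ is a martingale. The conditional Jensen inequality gives $\bar v(\varphi)\le0$.

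In the full model take $\sigma=\delta\sqrt\lambda\,ee^T$ on $[0,\eps\tau_0]$ and $\sigma=a_0^{1/2}$ afterwards, with $\delta\in(0,1)$ fixed. For small $\eps$ the penalty is at most $C\eps\delta^2\lambda g(\lambda)=C\delta^2h$. By (\ref{rep}), with $\beta_s=e\cdot W_{\eps s}/\sqrt\eps$, we have $Z_i=\delta hz_i+O(\sqrt\eps)$ in $L^1$, uniformly over controls. Thus
\[
v^\eps(\varphi)\ge\gamma\delta h-C\delta^2h-C\sqrt\eps .
\]
Choosing $\delta$ small completes the proof.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{thm:crit} and \ref{thm:rate} use only two properties of the reduced model: its penalty is nonnegative, and $\Lambda\bar R$ is a continuous martingale starting at zero when $\alpha=0$. Consequently, no recalibration of the reduced noise coefficient or of the reduced penalty improves them, even if it depends on $\eps$.
\end{remark}

\subsection*{The limit under the entropy penalty}

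We now take the penalty (\ref{entropy}) and a QoI of the form $\psi(w_T)$, whose values we denote by $v^\eps(\psi)$ and $\bar v(\psi)$. Define
\begin{equation}\label{lift}
\psi^K(x)=\sup_{L>0,\ \varsigma}\E\Big[\psi\Big(x+\int_0^LK(L-s)\varsigma_s\,dW_s\Big)-\kappa\int_0^L|\varsigma_s|^2ds\Big],
\end{equation}
where $\varsigma$ runs over scenarios on $[0,L]$. We write $\psi^{\bar C}$ for the same expression with the constant kernel $\bar C$.

\begin{theorem}\label{thm:lift}
For the entropy penalty and every $1$-Lipschitz $\psi\colon\R^{n_s}\to\R$,
\[
\lim_{\eps\to0}v^\eps(\psi)=\bar v(\psi^K).
\]
The limit equals $\bar v(\psi)$ for all such $\psi$, all initial values and all $T>0$ if and only if
\begin{equation}\label{overshoot}
K(\tau)K(\tau)^T\preceq\bar C\bar C^T\qquad\text{for all }\tau\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: properties of $\psi^K$.} The expectation in (\ref{lift}) is at most $\psi(x)+C\sqrt y-\kappa y$, where $y=\E\int|\varsigma|^2$. Hence $\psi\le\psi^K\le\psi+C$, the function $\psi^K$ is $1$-Lipschitz, and only processes with $y\le C$ matter.

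Given $\eta\in(0,1)$, divide the ball of radius $1/\eta$ into finitely many cells of diameter at most $\eta$. In each cell choose a process that is $\eta$-optimal for one of its points, and use $\varsigma=0$ outside the ball. By starting with an interval on which they vanish, we may give these processes a common length $L$. We obtain a measurable selection $x\mapsto\varsigma^x$ with finitely many values, which is optimal up to $3\eta+C\mathbf 1_{\{|x|>1/\eta\}}$.

We also have
\begin{equation}\label{idem}
(\psi^K)^{\bar C}=\psi^K .
\end{equation}
Only ``$\le$'' needs proof. Take a competitor $\varsigma$ for the left side, with end point $X=x+\bar C\int\varsigma\,dW$. Continue it by zero for a time $L'$ and then by $\varsigma^X$. This is a competitor in (\ref{lift}). As $L'\to\infty$, the kernel acting on its first part tends to $\bar C$. Letting $\eta\to0$ gives (\ref{idem}).

\emph{Step 2: the terminal layer.} Let $t_0=T-\eta>0$, and indicate horizons by subscripts. We claim that
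\begin{equation}\label{layer}
\lim_{\eta\to0}\limsup_{\eps\to0}|v^\eps_T(\psi)-\bar v_{t_0}(\psi^K)|=0 .
\end{equation}
Consider scenarios with $\E\int_0^T|\sigma|^2\le C$. Inverting $\Lambda$ in (\ref{rep}) gives
\[
R^\eps_T-\bar R_T=(D^\eps+\rho^\eps)_T+\int_0^T\bar Ae^{(T-s)\bar A}(D^\eps+\rho^\eps)_s\,ds .
\]
By the It\^o isometry, $\E\int_0^T|D^\eps_s|^2ds\le C\eps$, and the contribution of $[0,t_0]$ to $D^\eps_T$ is exponentially small in $\eta/\eps$. Hence
\begin{equation}\label{split}
\E\Big|R^\eps_T-\bar R_{t_0}-\int_{t_0}^TK((T-s)/\eps)\,dM_s\Big|\le C\eta+o(1)
\end{equation}
as $\eps\to0$, uniformly over these scenarios and over controls.

For the upper bound in (\ref{layer}), extend an $\eta$-optimal strategy for $\bar v_{t_0}(\psi^K)$ by zero. Conditioning on the path of $W$ up to $t_0$ and Brownian scaling give
\[
\E\Big[\psi\Big(\bar R_{t_0}+\int_{t_0}^TK((T-s)/\eps)\,dM_s\Big)-\kappa\int_{t_0}^T|\sigma_s|^2ds\Big]\le\E\,\psi^K(\bar R_{t_0}).
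\]
Moreover, for every $\delta>0$,
\begin{equation}\label{linear}
c(a)\ge(\kappa-\delta)\tr a-C(\delta).
\end{equation}
Taking the supremum over moderate scenarios, we find
\[
\limsup_{\eps\to0} v^\eps_T(\psi)\le\bar v_{t_0}(\psi^K)+C\delta+(C+C(\delta))\eta .
\]

For the lower bound, take any strategy on $[0,T]$. Being non-anticipative, it induces a strategy on $[0,t_0]$. Choose a moderate scenario on $[0,t_0]$ which achieves at least $\bar v_{t_0}(\psi^K)-\eta$ against it in the reduced model. The state $X=\bar R_{t_0}$ does not depend on how this scenario is continued. Continue it by $\sigma=I$ until $T-\eps L$, and then by
\[
\sigma_t=\eps^{-1/2}\varsigma^X_{L-(T-t)/\eps}+\theta_tI ,
\]
where $\varsigma^X$ is driven by the rescaled increments of $W$ after $T-\eps L$. Here $\theta_t$ is the first number in $\{0,2,\dots,2m\}$ for which all eigenvalues of $\sigma_t$ have modulus at least one. It exists because each eigenvalue excludes at most one number.

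Then $\log\det a_t\ge0$, so the penalty after $t_0$ is at most $\kappa\,\E\int_0^L|\varsigma^X|^2+o(1)$. The terms $I$ and $\theta_tI$ change the stochastic integral in (\ref{split}) by $O(\sqrt\eta)$ in $L^1$. The control cost after $t_0$ is nonnegative, and $\Pp(|X|>1/\eta)\le C\eta^2$. Thus $J^\eps\ge\bar v_{t_0}(\psi^K)-C\sqrt\eta-o(1)$, uniformly over strategies. This proves (\ref{layer}).

The reduced system is itself of the form (\ref{full}), with $A_{12}=0$ and step response $\bar C$. Apply (\ref{layer}) to it and to the function $\psi^K$. By (\ref{idem}), $\bar v_{t_0}(\psi^K)\to\bar v_T(\psi^K)$ as $\eta\to0$, and the first assertion follows. Applied to the reduced system, that assertion also gives $\bar v(\psi)=\bar v(\psi^{\bar C})$.

\emph{Step 3: overshoot.} Under (\ref{overshoot}) we have $K=\bar C\,\Xi$, where $\Xi=\bar C^+K$ has operator norm at most one and $\bar C^+$ is the pseudoinverse. Replacing $\varsigma_s$ by $\Xi(L-s)\varsigma_s$ shows that $\psi\le\psi^K\le\psi^{\bar C}$. Hence $\bar v(\psi^K)=\bar v(\psi)$.

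If (\ref{overshoot}) fails, there are $\tau>0$ and a unit vector $\xi$ with $k:=|K(\tau)^T\xi|>\bar k:=|\bar C^T\xi|$. Let $\psi(x)=|\xi\cdot x|$, $r=0$ and $e=K(\tau)^T\xi/k$. In (\ref{lift}) take $L=\tau$ and $\varsigma=n\,ee^T$ until $n\,e\cdot W$ hits $\pm k/(2\kappa)$, and zero afterwards. Letting $n\to\infty$ gives $\psi^K(0)\ge k^2/(4\kappa)$. Using $\sigma=I$ we deduce
\[
\liminf_{T\to0}\bar v_T(\psi^K)\ge k^2/(4\kappa).
\]
On the other hand, the choice $\alpha=0$, the It\^o isometry and (\ref{linear}) give
\[
\limsup_{T\to0}\bar v_T(\psi)\le\sup_{y\ge0}\,(\bar k\sqrt y-\kappa y)=\bar k^2/(4\kappa).
\]
So the two values differ for small $T$.
\end{proof}

\section{Benchmark systems}\label{sec:ex}

\subsection{Linear regulator and damped oscillator}\label{sec:linear}

The regulator in \cite[Sec.~4.1]{BHK}, whose $\eps^2$ is our $\eps$, has $A_{12}=-1$, $A_{22}=-2$, $C_1=0.1$ and $C_2=2$. Hence $K(\tau)=-0.9+e^{-2\tau}$ and $\Pi=1/4$, and (\ref{overshoot}) holds. Under the entropy penalty, its reduced model is therefore asymptotically correct for every $1$-Lipschitz terminal QoI, but not for every bounded path-dependent QoI.

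With overshoot and a quadratic cost, the error can be infinite. Take
\[
A_{12}=(2,\,0),\qquad A_{22}=\begin{pmatrix}0&1\\-2&-2\end{pmatrix},\qquad C_2=\begin{pmatrix}0\\1\end{pmatrix},
\]
and let all other coefficients and the initial value vanish. Then
\[
R^\eps_T=\int_0^TK((T-s)/\eps)\,dM_s,\qquad K(\tau)=1-e^{-\tau}(\cos\tau+\sin\tau).
\]
For the cost $\frac12Qw_T^2$ with $Q>0$, the It\^o isometry and pointwise maximisation give
\[
v^\eps=\int_0^TG\big(QK(t/\eps)^2\big)\,dt,\qquad\bar v=T\,G(Q).
\]
Under the entropy penalty, $G(S)=-\kappa\log(1-S/(2\kappa))$ for $S<2\kappa$, and $G(S)=\infty$ otherwise. If $Q<2\kappa<Q(1+e^{-\pi})^2$, then $\bar v$ is finite while $v^\eps=\infty$ for all $\eps<T/\pi$.

\subsection{Triad system}

Let $A_1,A_2>0$ and $A_3=-A_1-A_2$. In our time scaling, the triad of \cite{MTV} and \cite[Sec.~4.2]{BHK} is
\begin{equation}\label{triad}
\begin{aligned}
dR&=\eps^{-1/2}\,U\,\mathsf AR\,dt,\qquad\mathsf A=\begin{pmatrix}0&A_1\\A_2&0\end{pmatrix},\\
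dU&=(-\eps^{-1}U+\eps^{-1/2}A_3R_1R_2)\,dt+\eps^{-1/2}dM,
\end{aligned}
\end{equation}
with scalar noise and initial value $(r,u)$. The reduced model, in Stratonovich form, is
\[
d\bar R=A_3\bar R_1\bar R_2\,\mathsf A\bar R\,dt+\mathsf A\bar R\circ dM .
\]
The QoI of \cite{BHK} is the mean of the first component, so we put
\[
v^\eps=\sup_\sigma\{\E R_1(T)-\cP(\sigma)\},\qquad\bar v=\sup_\sigma\{\E\bar R_1(T)-\cP(\sigma)\}.
\]
The hypotheses on $A_1$, $A_2$ and $r$ below hold in all three triad experiments of \cite{BHK}.

\begin{theorem}\label{thm:triad}
Let $A_1,A_2>0$, $r_1>0$ and $A_1r_2^2\ne A_2r_1^2$. Let $c(a)=\kappa|a-a_0|^p$ with $\kappa>0$ and $a_0\ge0$.
\begin{enumerate}
\item[(i)] If $p>3/2$, then $\bar v$ is finite and $v^\eps\to\bar v$.
\item[(ii)] If $1\le p<3/2$, then $\bar v=\infty$ and $v^\eps\asymp\eps^{-1/(2p-1)}$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
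Both $R$ and $\bar R$ move on the branch of a hyperbola through $r$. Parametrise it by $X(\phi)=e^{\phi\mathsf A}r_*$, where $r_*$ is its point nearest to the origin, and put $V=\frac12|X|^2$. Since $V'=-A_3X_1X_2$, we have $R=X(\phi)$ and $\bar R=X(\bar\phi)$, where
\begin{gather*}
d\phi=\eps^{-1/2}U\,dt,\qquad dU=-\big(\eps^{-1}U+\eps^{-1/2}V'(\phi)\big)dt+\eps^{-1/2}dM,\\
d\bar\phi=-V'(\bar\phi)\,dt+dM,\qquad\bar\phi_0=\phi_0 .
\end{gather*}
The eigenvalues of $\mathsf A$ are $\pm\mu$ with $\mu=\sqrt{A_1A_2}$, and $r$ is not an eigenvector. So $V$ is a constant plus a positive multiple of $\cosh2\mu\phi$. In particular $V\asymp e^{2\mu|\phi|}$ and $|V'|+|V''|\le CV$, while $|V'|\ge\gamma V$ for $|\phi|\ge1$.

The function $X_1$ is a combination of $e^{\pm\mu\phi}$, with at least one positive coefficient because $r_1>0$. After reversing the signs of $\phi$, $U$ and $M$ if necessary, we may assume that
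\begin{equation}\label{wall}
X_1(\phi)\ge\gamma\sqrt{V(\phi)}\qquad\text{for large positive }\phi .
\end{equation}
The energy $H=V(\phi)+U^2/2$ satisfies
\begin{equation}\label{energy}
dH=\eps^{-1}(a/2-U^2)\,dt+\eps^{-1/2}U\,dM .
\end{equation}
In each scenario, therefore, solutions exist globally and $H$ has moments of all orders.

\emph{Step 1: a moment bound.} We show that, for all $p\ge1$,
\begin{equation}\label{moment}
\E\big[V(\phi_T)^{p-1}+\eps H_T^p\big]\le C(1+\cP(\sigma)).
\end{equation}
For $p=1$ this follows from (\ref{energy}). For $p>1$ put $f=V^{p-1}$ and
\[
\mathcal W=f(\phi)+\sqrt\eps\,Uf'(\phi)+\Gamma\eps H^p .
\]
We have $|f'|+|f''|\le Cf$ and $V'f'\ge\gamma V^p-C$. Since $\sqrt\eps\,|Uf'|\le f/2+C\eps H^p$, we get $\mathcal W\ge f/2+\eps H^p$ for large $\Gamma$. By It\^o's formula, the drift of $\mathcal W$ is at most
\[
U^2f''-V'f'-\Gamma pH^{p-1}U^2+C\Gamma H^{p-1}a .
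\]
Note that $H^p\le C(V^p+H^{p-1}U^2)$. For a large fixed $\Gamma$ the drift is thus at most $C-\gamma H^p+CH^{p-1}a$, and this is at most $C(1+a^p)$ by Young's inequality. This proves (\ref{moment}).

\emph{Step 2: proof of (i).} As $V'(\phi)$ has the sign of $\phi$, we have $\|\bar\phi\|\le|\phi_0|+2\|M\|$. With $Y=\sqrt\eps\,U$,
\begin{align*}
\phi_t-\bar\phi_t&=Y_0-Y_t-\int_0^t\big(V'(\phi_s)-V'(\bar\phi_s)\big)ds,\\
Y_t&=e^{-t/\eps}Y_0-\int_0^te^{-(t-s)/\eps}V'(\phi_s)\,ds+\int_0^te^{-(t-s)/\eps}dM_s .
\end{align*}
By (\ref{max1}), the supremum of the last integral has $2p$-th moment at most $C\eps^{p-1}(1+\cP(\sigma))$. Apply Gronwall's inequality on $\{\|M\|\le n\}$, up to the first time that $|\phi-\bar\phi|=1$. Letting $\eps\to0$ and then $n\to\infty$ shows that $R(T)\to\bar R(T)$ in probability, uniformly on sublevel sets of $\cP$.

By (\ref{moment}) and Fatou's lemma,
\[
\E|R(T)|^{2p-2}+\E|\bar R(T)|^{2p-2}\le C(1+\cP(\sigma)).
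\]
Since $2p-2>1$, both suprema are finite and may be restricted to a fixed sublevel set of $\cP$. On that set the terminal values are uniformly integrable, and (i) follows.

From now on let $1\le p<3/2$.

\emph{Step 3: the reduced value is infinite.} For large $L$, let $1/\delta$ be the maximum of $|V'|$ on $\{|\phi|\le|\phi_0|+L+2\}$, so that $\delta\asymp e^{-2\mu L}$. Use $a=L^3/\delta$ from time $T-\delta$ until $M$ hits $-1$ or $L$, and $a=0$ at all other times. The drift moves $\bar\phi$ by at most one during $[T-\delta,T]$. We have $\E\langle M\rangle_T\le L$, and hence $\Pp(M_T=L)\ge(L+1)^{-1}-L^{-2}$. Since $\bar\phi_T\ge-|\phi_0|-2$, (\ref{wall}) gives
\[
\E\bar R_1(T)-\cP(\sigma)\ge\gamma L^{-1}e^{\mu L}-CL^{3p-2}e^{2(p-1)\mu L}-C .
\]
The right side tends to infinity because $2(p-1)<1$.

\emph{Step 4: upper bound for $v^\eps$.} Since $|R_1|\le\sqrt{2H}$, (\ref{moment}) gives
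\[
v^\eps\le\sup_{y\ge0}\big\{C\big((1+y)/\eps\big)^{1/(2p)}-y\big\}\le C\eps^{-1/(2p-1)} .
\]

\emph{Step 5: lower bound for $v^\eps$.} We pump energy into the system shortly before $T$, and switch the noise off at a moment that makes $R_1(T)$ large. Put $\cE=\delta\eps^{-2/(2p-1)}$, with a small constant $\delta>0$ to be chosen last. Since $p<3/2$, the product $\eps\cE$ grows like a positive power of $1/\eps$. Take $a=0$ until $T-2\eps$, so that $H\le H_0<\cE$ at that time. In the time variable $\tau=2-(T-t)/\eps\in[0,2]$, the noise-free motion is
\[
\dot\phi=\sqrt\eps\,U,\qquad\dot U=-U-\sqrt\eps\,V'(\phi).
\]

We first count its oscillations. Let it start with energy $E\in\{\cE,\Gamma\cE\}$, where $\Gamma>1$ is fixed, and run for a time between $1$ and $2$. Its energy stays in $[e^{-4}E,E]$. Between two zeros of $\phi$ there is a turning point, at which $|\phi|\ge\gamma\log E$. The speed is at most $\sqrt{2\eps E}$, so zeros are at least $\gamma\log E/\sqrt{\eps E}$ apart.

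For the opposite bound, note that the region $\{V\le e^{-4}E/2\}$ has width at most $C\log E$, and that the speed there is at least $\gamma\sqrt{\eps E}$. Outside this region $\dot U$ points inwards and $|\dot U|\ge\gamma\sqrt\eps\,E$, because $\eps E\to\infty$. A visit to the outside thus lasts at most $C/\sqrt{\eps E}$. It follows that, for small $\eps$,
\begin{equation}\label{zeros}
\#\{\text{zeros of }\phi\}\asymp\sqrt{\eps E}/\log E ,
\end{equation}
with constants independent of $\Gamma$ and $\delta$. We may therefore fix $\Gamma$ such that, for small $\eps$, every count with $E=\Gamma\cE$ exceeds every count with $E=\cE$ by at least four.

Now run the system with $a=\Gamma'\cE$ for $\tau\in[0,1]$, where $\Gamma'>4\Gamma$. Let $P(\tau)$ be the point of the $(\phi,U)$-plane that is reached at time $2$ if the noise is switched off at time $\tau$. The process $P$ is adapted and continuous. Suppose that $H$ reaches $\Gamma\cE$ at a time $\tau''\le1$, and let $\tau'$ be the last earlier time at which $H=\cE$.

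For $\tau\in[\tau',\tau'']$, consider the path that follows the noisy motion on $[\tau',\tau]$ and the noise-free motion on $[\tau,2]$. It avoids the origin, so the clockwise angle that it sweeps is continuous in $\tau$. Since $\dot\phi=\sqrt\eps\,U$ with or without noise, every zero of $\phi$ is a clockwise crossing of the $U$-axis. The angle is thus $\pi$ times the number of zeros, up to an error of at most $\pi$. By the choice of $\Gamma$, the angle for $\tau''$ exceeds that for $\tau'$ by at least $2\pi$. Hence $P(\tau)$ lies on the positive $\phi$-axis for some $\tau\in[\tau',\tau'']$. At that point $V\ge e^{-4}\cE$, and so $X_1\ge\gamma_1\sqrt\cE$ by (\ref{wall}), for a constant $\gamma_1>0$.

Let $\zeta$ be the first time at which $X_1\ge\gamma_1\sqrt\cE$ holds at $P(\tau)$, with $\zeta=1$ if there is none. Our scenario switches the noise off at $\zeta$. We have just shown that $H\le\Gamma\cE$ on $[0,\zeta]$. By (\ref{energy}),
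\[
\Gamma\cE\ge\E H_\zeta\ge(\Gamma'/2-2\Gamma)\,\cE\,\E\zeta ,
\]
so $\Pp(\zeta=1)\le\Gamma/(\Gamma'/2-2\Gamma)$. We have $R_1(T)\ge\gamma_1\sqrt\cE$ on $\{\zeta<1\}$, and $R_1(T)\ge-\sqrt{2\Gamma\cE}$ always. For a large constant $\Gamma'$ this gives $\E R_1(T)\ge\frac12\gamma_1\sqrt\cE$. The penalty is at most $C+C\eps\cE^p$. Therefore
\[
v^\eps\ge\big(\tfrac12\gamma_1\sqrt\delta-C\delta^p\big)\,\eps^{-1/(2p-1)}-C ,
\]
and a small $\delta$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:sum}

For linear slow-fast systems and Lipschitz path functionals, a compact parameter set can be replaced by a running penalty of at least linear growth precisely when the generator is finite along the ray spanned by $\Pi$. For power penalties and $\Pi\ne0$, the exponent of the error is $(p-1)/(2p-1)$, which falls from $1/2$ to zero as the growth approaches linear. Relative entropy grows linearly. Under that penalty the usual reduced model is valid for all Lipschitz terminal QoI and all horizons only if the step response does not overshoot. In general the terminal QoI has to be replaced by (\ref{lift}).

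The triad shows that a nonlinear system with an unbounded QoI can require more than superlinear growth. We have not treated its critical case $p=3/2$. Nor have we identified a limit for general path-dependent QoI under the entropy penalty.

\appendix

\section{A maximal inequality}\label{app:max}

\begin{lemma}\label{lem:max}
For every scenario, $\sup_{s\le t}|D^\eps_s|\le C\sup_{s\le t}|M_s|$ for all $t\le T$. With $b_t=\tr(\Pi a_t)$, we have for all $q\ge1$ and $h>0$
\begin{align}
\E\|D^\eps\|^{2q}&\le C(q)\,\eps^{q-1}\,\E\int_0^Tb_t^q\,dt,\label{max1}\\
\E\|D^\eps\|&\le2h+\frac{C(q)}h\,\E\int_0^Tb_t\min\{1,\eps b_t/h^2\}^{q-1}dt .\label{max2}
\end{align}
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the range of $\Pi$. Then $K-\bar C=(K-\bar C)P$ and $|P\sigma|^2\le Cb$. Put
\[
I_j=[j\eps,(j+1)\eps]\cap[0,T],\qquad\mu_j=\sup_{t\in I_j}|P(M_t-M_{j\eps})| .
\]
Both $K-\bar C$ and $K'$ decay exponentially. Integration by parts on each block gives, for $t\in I_n$,
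\[
|D^\eps_t|\le C\sum_{j\le n}e^{-\gamma(n-j)}\mu_j\le C\max_j\mu_j .
\]
The same argument applies to any shorter horizon, which proves the first claim. By the Burkholder--Davis--Gundy and H\"older inequalities, $\E\mu_j^{2q}\le C(q)\eps^{q-1}\E\int_{I_j}b_t^q\,dt$. Summing over $j$ gives (\ref{max1}).

For (\ref{max2}), split $\sigma$ into its parts on $\{b\le h^2/\eps\}$ and on $\{b>h^2/\eps\}$. Apply $y\le h+h^{1-2q}y^{2q}$ and (\ref{max1}) to the first part, and the same two inequalities with $q=1$ to the second.
\end{proof}

\section{An averaged exit position}\label{app:exit}

Let $z$ be a continuous real path on a compact interval, and let $y\in\R$. Stop $z$ when it is first outside $(y-2,y+2)$, or at its final time if this never happens. Let $\Phi_y(z)$ be the projection of the stopped value onto $[y-2,y+2]$, and set
\[
\Phi(z)=\int_0^1\Phi_y(z)\,dy .
\]

\begin{lemma}\label{lem:exit}
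The functional $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] It is bounded, $4$-Lipschitz for the supremum norm, and invariant under increasing reparametrisation of time.
\item[(ii)] Prolonging a path changes $\Phi$ by at most $4$. It does not change $\Phi$ if the path has already left $[-2,3]$.
\item[(iii)] $\E\Phi(Z)=0$ for every continuous martingale $Z$ with $Z_0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (iii) follows from optional stopping and Fubini's theorem. Everything else is immediate from the definition, apart from the Lipschitz bound.

If $z\le z'$, then $\Phi_y(z)\le\Phi_y(z')$. To see this, consider the first time at which one of the paths exits. If $z$ exits at the bottom or $z'$ at the top, the inequality is clear. If $z$ exits at the top or $z'$ at the bottom, the other path exits at the same end. If neither path exits, compare the final values.

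For $\eta\ge0$ we have $\Phi_y(z+\eta)=\Phi_{y-\eta}(z)+\eta$. Since $\Phi_y\le y+2$ and $\Phi_{y+1}\ge y-1$,
\[
\Phi(z+\eta)-\Phi(z)=\eta+\int_{-\eta}^0\big(\Phi_y(z)-\Phi_{y+1}(z)\big)dy\le4\eta .
\]
Together with monotonicity, this gives the Lipschitz bound.
\end{proof}

\end{document}
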